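# The Price of Double Robustness in Micro-Randomized Trials with Participant-Specific Nuisance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials (MRTs) follow each participant over many decision points, and some outcomes are usually missing. The causal excursion effect can then be estimated doubly robustly from a missingness model and an outcome regression shared by all participants. We ask whether double robustness survives when each participant has their own nuisance functions. The answer depends on feedback between outcomes and missingness. Suppose one nuisance function has Hölder smoothness $s\le1$ in time and the other is arbitrary. With $n$ participants and $T$ decision points, the minimax error is of order $n^{-1/2}+T^{-s}$ if we know which function is smooth, or which direction of feedback is absent. If we know neither and $s>1/2$, it rises to $n^{-1/2}+T^{-2s/(2s+1)}$. We attain this rate by coupling four online regressions, so that the bias is bounded by the average regret for whichever model is correct. With shared nuisance functions, the same method gives valid confidence intervals when one nonparametric model is wrong, without a product-rate condition.

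**Keywords:** Causal excursion effect; Double robustness; Feedback; Micro-randomized trial; Minimax rate.

## 1 Introduction

Mobile health interventions are commonly evaluated with micro-randomized trials (MRTs), in which a participant is randomized anew at each of hundreds of decision points (Klasnja et al., 2015). The usual estimand is the causal excursion effect (CEE) of a treatment on the outcome that follows it (Boruvka et al., 2018; Qian et al., 2021).

Outcomes go missing when a survey is skipped or a sensor is left at home. Yu and Qian (2024) gave a two-stage CEE estimator that is consistent if either the missingness model or the outcome regression is correct. Both models are pooled over participants. Yet people differ in engagement and activity for reasons that no covariate records, and these differences drift during a trial. Because each record is long, it is natural to give each participant their own nuisance functions. Does the analyst still get two chances to be right at no cost?

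We show that the second chance is free when the analyst can name one direction of feedback that is absent. Either missingness does not affect later outcomes, or outcomes do not affect later missingness. Otherwise, every estimator has a worst-case error at least as large as the squared-error rate for learning one participant's nuisance function, however many participants are enrolled. This can be polynomially or even exponentially larger than the bias attainable by trusting one model. We propose a new first stage for the estimator of Yu and Qian that attains the bound. It accepts any online regression algorithms and needs only boundedness of the misspecified nuisance function.

The closest earlier result is that of Arkhangelsky and Imbens (2022), who obtained doubly robust identification with unit-specific effects when assignment does not respond to past outcomes. Latent heterogeneity has also been handled through a propensity model with fixed effects (Blackwell and Yamauchi, 2021) and by borrowing information across units (Abadie et al., 2024; Zhang, 2026). Bonhomme (2025) reviews the difficulties that feedback creates in panel data. Inference with one inconsistent nonparametric fit has been developed for independent observations with shared nuisance functions (Benkeser et al., 2017; Díaz and van der Laan, 2017; van der Laan et al., 2024). To our knowledge, the minimax cost of double robustness under feedback has not been determined.

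Our construction borrows three ideas. Fitting each nuisance function to protect against errors in the other is due to Vermeulen and Vansteelandt (2015). Fitting on past data to obtain a martingale is used in online targeted learning (van der Laan and Lendle, 2014). Choosing forecasts so that bets against them cannot profit is defensive forecasting (Vovk et al., 2005); see Garg et al. (2024) for a related use of online regression.

Section 2 defines the CEE and the models. Section 3 presents the estimators, and Section 4 gives their properties and the lower bounds. Section 5 works out three examples, and Section 6 is a discussion. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent and identically distributed participants, each available for treatment at $T$ decision points. At decision point $t$ we record covariates $X_t$ and assign a treatment $A_t\in\{0,1\}$. The immediate outcome $Y_t\in[0,1]$ is observed if $R_t=1$ and missing if $R_t=0$. The observed history $H_t$ consists of $X_t$ and $(X_u,A_u,R_u,R_uY_u)_{u<t}$. An overbar denotes a sequence, as in $\bar A_t=(A_1,\dots,A_t)$.

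Let $(\mathcal F_t)$ be a filtration with $\mathcal F_t\supseteq\sigma(H_t)$. It may include unrecorded traits and states. Define
$$
e_t(a)=\Pr(R_t=1\mid\mathcal F_t,A_t=a),\qquad \mu_t(a)=\mathbb E(Y_t\mid\mathcal F_t,A_t=a).
$$
We write $\mathbb P_n$ for the average over participants and fix a known $c\in(0,1/4]$. The constant $C$ may change between lines and depends only on $c$ and on the smoothness parameters $s,L$ below.

### 2.2 Potential Outcomes and Causal Excursion Effect

Let $Y_t(\bar A_{t-1},a)$ be the outcome if earlier treatments follow the trial's randomization and $A_t$ is set to $a$. For the identity or log link $g$, our target is the marginal CEE averaged over the trial:
$$
\beta^\star=g(\theta_1)-g(\theta_0),\qquad \theta_a=\frac1T\sum_{t=1}^T\mathbb E\,Y_t(\bar A_{t-1},a).
$$
If the marginal CEE is the same at all decision points, $\beta^\star$ is its common value. The following assumptions hold throughout.

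**Assumption 1 (Randomization).** Consistency and no interference hold. Given $\mathcal F_t$, the treatment $A_t$ is independent of the potential outcomes. It equals $a$ with a known probability $p_t(a)\ge c$ that is a function of $H_t$.

**Assumption 2 (Missingness).** $Y_t\perp R_t\mid\mathcal F_t,A_t$, and $e_t(a),\mu_t(a)\in[c,1]$.

Assumption 1 gives $\theta_a=T^{-1}\sum_t\mathbb E\mu_t(a)$. When $\mathcal F_t=\sigma(H_t)$, the independence in Assumption 2 is the missing at random condition of Yu and Qian. The lower bound on $\mu_t$ is needed only for the log link. We say that randomization is *constant* if $p_t(a)=p(a)$ is a fixed number. Given estimates of $\theta_0$ and $\theta_1$, we always form $\hat\beta$ by truncating them to $[c/2,2]$ and applying $g$.

### 2.3 Participant-Specific Nuisance Models

Let $\mathcal E$ and $\mathcal M$ be classes of functions $f(t,h)$ with values in $[c,1]$.

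* The model $\mathcal P_e$ contains the laws under which, for each $a$, there is almost surely some $f\in\mathcal E$ with $e_t(a)=f(t,H_t)$ for all $t$.
* The model $\mathcal P_\mu$ is defined in the same way, with $\mu_t(a)$ and $\mathcal M$.

The function $f$ may differ between participants. In each model, the other nuisance function may depend on the past in any way. Double robustness means good performance over $\mathcal P_{\rm DR}=\mathcal P_e\cup\mathcal P_\mu$.

We use two running examples. With *personal intercepts*, both classes consist of the constants. With *personal trends of smoothness $s$*, both consist of the functions $f(t/T)$, where $f:[0,1]\to[c,1]$ lies in a Hölder ball of order $s>0$ and radius $L\ge1$. For $s\le1$ this means $|f(x)-f(y)|\le L|x-y|^s$. For $s>1$, the first $\lceil s\rceil-1$ derivatives are bounded by $L$, and the last of them satisfies this inequality with exponent $s-\lceil s\rceil+1$.

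## 3 Doubly Robust Estimators under Feedback

### 3.1 Estimators When One Direction of Feedback Is Absent

Consider two sets of laws.

* $\mathcal N_1$, where *missingness does not affect later outcomes*: for every $t$, $R_t$ is independent of $\{\mu_u(a):u\le T,\ a=0,1\}$ given $(\mathcal F_t,\bar A_T)$.
* $\mathcal N_2$, where *outcomes do not affect later missingness*: for every $t$, $Y_t$ is independent of $(R_{t+1},\dots,R_T)$ given $(\mathcal F_t,\bar A_T,R_t=1)$.

The first condition can fail if wearing a tracker encourages later activity. The second can fail if a low step count discourages wearing it. Both allow treatments to have delayed effects.

Under constant randomization, list a participant's decision points with $A_t=a$. Replace each missing outcome by the next observed outcome in that list (next observation carried backward, NOCB) or by the last one (last observation carried forward, LOCF). Use zero if there is none. If $S_a$ is the sum of the completed list, estimate $\theta_a$ by $\mathbb P_nS_a/\{Tp(a)\}$.

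These imputations also act as inverse probability weights, since an observed outcome is reused in proportion to the adjacent gap. This parallels the weighting interpretation of matching (Lin et al., 2023). Theorem 1 shows that NOCB is doubly robust on $\mathcal N_1$ and LOCF on $\mathcal N_2$.

### 3.2 Proposed Estimator for Unrestricted Feedback

Fix a treatment level $a$ and suppress it from the notation. Put $J_t=1\{A_t=a\}R_t/p_t(a)$. Collect the nuisance values as $z_t=(z_{t,1},z_{t,2})=(1/e_t,\mu_t)$. For a fitted value $\hat z_t$, define
$$
\phi_t=\hat z_{t,2}+J_t\hat z_{t,1}(Y_t-\hat z_{t,2}),\qquad
r_{t,1}=1-J_t\hat z_{t,1},\qquad r_{t,2}=J_t(Y_t-\hat z_{t,2}).
\tag{3.1}
$$
Here $\phi_t$ is the augmented inverse probability weighted outcome of Robins et al. (1994). For the marginal CEE with a constant numerator probability, the second stage of Yu and Qian amounts to averaging $\phi_t$. We keep that stage and change the first.

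A *learner* is a deterministic rule that, at each step, sees the decision point and its history, predicts $\gamma_t$, and then sees a label $y_t$. Predictions and labels lie in $[-3c^{-3},3c^{-3}]$. The learner has regret at most $\mathrm{Reg}(N)\ge0$ for a class if
$$
\sum_{t=1}^N(y_t-\gamma_t)^2-\sum_{t=1}^N(y_t-f_t)^2\le \mathrm{Reg}(N)
\tag{3.2}
$$
for every sequence of inputs and labels and every $f$ in the class, where $f_t$ is the value of $f$ at the $t$th input. Let learner 1 have regret at most $\mathrm{Reg}_1$ for $\{1/f:f\in\mathcal E\}$. Let learner 2 have regret at most $\mathrm{Reg}_2$ for $\mathcal M$.

For $k\in\{1,2\}$, write $k'=3-k$. Let $\Pi_1$ and $\Pi_2$ be the projections onto $[1,1/c]$ and $[0,1]$, and set $\lambda=c^5/16$.

---

**Algorithm 1: CEE estimation with coupled nuisance fits**

Split the participants into $q=n/m$ groups of size $m$. Use $m=1$ for participant-specific nuisance functions.

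**Stage 1.** For each group and treatment level, start two copies of each learner $k$, indexed by $\sigma=\pm1$, with weights $K^{k\sigma}=1$. Pass through the group's $N=mT$ decision points, one participant after another and in time order. At step $t$:

1. Obtain the four predictions $\gamma_t^{k\sigma}$.
2. Solve the two equations
$$
\hat z_{t,k}=\Pi_k\left[\frac{\sum_\sigma K^{k\sigma}\gamma_t^{k\sigma}+\sum_\sigma\sigma K^{k'\sigma}(\gamma_t^{k'\sigma}-\hat z_{t,k'})}{\sum_\sigma K^{k\sigma}}\right],\qquad k=1,2.
\tag{3.3}
$$
3. Compute (3.1) and $\rho_t^{k\sigma}=r_{t,k}+\sigma r_{t,k'}$. Give copy $(k,\sigma)$ the label $y_t^{k\sigma}=\hat z_{t,k}+\rho_t^{k\sigma}/c$.
4. Multiply $K^{k\sigma}$ by $1+\lambda(\gamma_t^{k\sigma}-\hat z_{t,k})\rho_t^{k\sigma}$.

**Stage 2.** Let $\hat\theta_a$ be the average of $\phi_t$ over all $nT$ decision points, and form $\hat\beta$.

---

**Remark 3.1.** The weights stay positive, and (3.3) has a unique solution (Section A). The role of the labels is as follows. Bias arises when the error in one fit is correlated with the residual of the other. Each copy is trained on its own residual plus or minus the other residual, so one of the copies can exploit such a correlation and gain weight. Equation (3.3) prevents the total weight from growing in expectation, so the correlation must be small.

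## 4 Asymptotic Theory

We begin with upper bounds.

**Theorem 1 (One direction of feedback absent).** Suppose randomization is constant, and consider personal trends with $s\le1$. Then
$$
\mathbb E|\hat\beta-\beta^\star|\le C(n^{-1/2}+T^{-s})
$$
for NOCB on $\mathcal P_\mu\cup(\mathcal P_e\cap\mathcal N_1)$, and for LOCF on $\mathcal P_e\cup(\mathcal P_\mu\cap\mathcal N_2)$.

Say that model 1 is *correct* if the law lies in $\mathcal P_e$, and that model 2 is correct if it lies in $\mathcal P_\mu$. When $m>1$, we also require the functions $f$ of that model to be shared by all participants. Put $b_k(N)=\{1+\mathrm{Reg}_k(N)\}/N$.

**Theorem 2 (Unrestricted feedback).** For any classes and learners, if model $k$ is correct, then Algorithm 1 satisfies
$$
\mathbb E|\hat\beta-\beta^\star|\le C\{n^{-1/2}+b_k(mT)\}.
$$

For inference, let $\hat\theta_{aj}$ be the average of $\phi_t$ in group $j$. Let $\hat V$ be $1/q$ times the sample variance, over groups, of $g'(\hat\theta_1)\hat\theta_{1j}-g'(\hat\theta_0)\hat\theta_{0j}$.

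**Theorem 3 (Asymptotic normality).** Let $n\to\infty$, with $T$ fixed or growing. Suppose model $k$ is correct, $q\to\infty$, $\sqrt n\,b_k(mT)\to0$, and the variance is nondegenerate in the sense that $(n\hat V)^{-1}=O_p(1)$. Then
$$
(\hat\beta-\beta^\star)/\hat V^{1/2}\xrightarrow{d}N(0,1).
$$
If model $k'$ is also correct and $b_{k'}(mT)\to0$, then $\hat\beta$ differs by $o_p(n^{-1/2})$ from the estimator that uses the true nuisance values.

To apply these theorems we use one published regret bound. Suppose that labels and functions are bounded by $B$, and let $\mathcal H(u)$ be the logarithm of the covering number of the class at radius $u$ in the supremum norm. For each $\epsilon\in(B/N,B)$, the chaining forecaster of Gaillard and Gerchinovitz (2015) achieves
$$
\mathrm{Reg}(N)\le C_B\Big\{1+\mathcal H(\epsilon)+\sqrt N\int_0^\epsilon\sqrt{\mathcal H(u)}\,du\Big\},
\tag{4.1}
$$
where $C_B$ depends only on $B$. Truncating its predictions to $[-B,B]$ can only lower its loss.

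**Remark 4.1.** Consider the setting of Yu and Qian, with shared nuisance functions and fixed $T$. If both classes have $\int_0^1\sqrt{\mathcal H(u)}\,du<\infty$, then (4.1) gives $\mathrm{Reg}_k(N)=o(\sqrt N)$. The rate condition of Theorem 3 therefore holds when $q$ grows slowly enough. One correct nonparametric model suffices, and the wrong fit need not converge. In comparison, their Theorem 2 requires the product of the two fitting errors to be $o_p(n^{-1/2})$. With one wrong model, that asks the other fit to converge faster than the parametric rate.

We next show that the second term in Theorem 2 cannot be removed by enrolling more participants.

**Theorem 4 (Lower bound).** Suppose randomization is constant and both classes contain the constant $1/2$. Suppose one class contains $M\ge4$ functions $f_1,\dots,f_M$ of $t$ alone, with values in $[3/8,5/8]$, such that
$$
\frac1T\sum_{t=1}^T\{f_i(t)-f_j(t)\}^2\ge\epsilon^2\qquad(i\ne j).
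$$
Then there are a law in $\mathcal P_\mu\cap\mathcal N_1$ and a law in $\mathcal P_e\cap\mathcal N_2$ that have the same observed-data distribution and whose values of $\beta^\star$ differ by at least
$$
\frac1{400}\min\Big(\epsilon^2,\frac{\log M}{T}\Big).
$$

Write $\mathfrak R(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\beta-\beta^\star|$, where the infimum is over all estimators.

**Theorem 5 (The price of double robustness).** Suppose randomization is constant and $T\ge C$. For personal trends of smoothness $s$, and uniformly in $n\ge1$, $\mathfrak R(\mathcal P)$ is of order $n^{-1/2}+\delta_T$, with $\delta_T$ as follows.

| What the analyst knows | Model $\mathcal P$ | $s<1/2$ | $1/2<s\le1$ |
|---|---|---|---|
| Which nuisance model is correct | $\mathcal P_e$, or $\mathcal P_\mu$ | $T^{-s}$ | $T^{-s}$ |
| Which feedback is absent | $\mathcal P_{\rm DR}\cap\mathcal N_1$, or $\mathcal P_{\rm DR}\cap\mathcal N_2$ | $T^{-s}$ | $T^{-s}$ |
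| Only that one feedback is absent | $\mathcal P_{\rm DR}\cap(\mathcal N_1\cup\mathcal N_2)$ | $T^{-s}$ | $T^{-2s/(2s+1)}$ |
| None of these | $\mathcal P_{\rm DR}$ | $T^{-s}$ | $T^{-2s/(2s+1)}$ |

In addition:

1. At $s=1/2$, the first two rows have $\delta_T=T^{-1/2}$. The last two lie between $T^{-1/2}$ and $T^{-1/2}\log T$.
2. For $s>1$, the last two rows still have $\delta_T=T^{-2s/(2s+1)}$. The first two are at most $T^{-1}$.
3. For personal intercepts, the last two rows have $\delta_T=(\log T)/T$.
4. All these statements remain true if the models are restricted to $\mathcal F_t=\sigma(H_t)$.

**Remark 4.2.** For Lipschitz trends, root-$n$ accuracy requires $T$ of order $n^{1/2}$ if one trusts either model, and of order $n^{3/4}$ if one wants double robustness. The contrast is sharper for personal intercepts. On $\mathcal P_\mu$, the first observed outcome under each treatment has bias at most $(1-c^2)^T$ for $\theta_a$. By the proof of Theorem 4, any estimator that is consistent whenever each $R_t$ is a fresh toss of a fair coin has asymptotic bias at least of order $(\log T)/T$ somewhere on $\mathcal P_\mu$.

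## 5 Examples

We give three examples with binary outcomes and constant randomization. In each, one personal-intercept model is correct, so Algorithm 1 has bias $O\{(\log T)/T\}$ for $\theta_a$ by Lemma A.1. Let $j$ index the decision points with treatment $a$, and let $0<u\le1/4$.

**LOCF fails when outcomes affect missingness.** Let $\mu_j=1/2$ and $e_j=1/2+uR_{j-1}(2Y_{j-1}-1)$. An observed one is used $2-2u$ times on average, and an observed zero $2+2u$ times. The bias of LOCF tends to $-u/2$ as $T\to\infty$.

**NOCB fails when missingness affects outcomes.** Let $e_j=1/2$ and $\mu_j=1/2+u(2R_{j-1}-1)$. An observed outcome is used once if $R_{j-1}=1$. Otherwise its mean number of uses tends to three. The mean of NOCB tends to $\{(1/2+u)+3(1/2-u)\}/4$, again a bias of $-u/2$.

**An ordinary first stage is suboptimal.** With personal intercepts fitted by sample means, the estimator of Yu and Qian averages the participants' observed means. Let $\mu_j=1/2$ and $N=Tp(a)$. In the first half of the trial let $e_j=1/2$, and let $W$ be the sum of $R_j(Y_j-1/2)$ over that half. In the second half let $e_j=3/4$ if $W>0$, and $e_j=1/4$ otherwise.

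Then $4W/\sqrt N$ is asymptotically standard normal, and the number of observed outcomes concentrates at $5N/8$ or $3N/8$ according to the sign of $W$. The bias is asymptotic to
$$
\frac{\sqrt N}{4\sqrt{2\pi}}\Big(\frac8{5N}-\frac8{3N}\Big)=-\frac4{15\sqrt{2\pi N}}.
$$
This is the familiar bias of adaptively sampled means (Nie et al., 2018). It is negligible relative to $n^{-1/2}$ only if $T\gg n$, whereas Algorithm 1 needs only $T/\log T\gg\sqrt n$.

## 6 Discussion

With participant-specific nuisance functions, the union of the missingness model and the outcome model can be strictly harder than either model alone. An outcome process that reacts to missingness can exactly imitate a missingness process that depends on a latent trend and on past outcomes. The analyst can rule out one of these explanations and use a simple imputation. Alternatively, the analyst can allow both and use Algorithm 1, which pays the smallest possible price in the settings of Theorem 5, up to a logarithm at $s=1/2$.

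Two rate questions remain open: whether that logarithm is necessary, and the exact single-model rates for $s>1$. We have also not studied the algorithm numerically. Its tuning constants were chosen to simplify the proof and are likely to be conservative.

We treated marginal effects on immediate, bounded outcomes, with participants always available. Moderated effects and longer outcome windows are natural extensions. Overlapping windows will need a further argument, because a residual is then revealed only after later forecasts have been made.

## Supplementary Material

### A. Proofs of Theorems 2 and 3

**Algorithm 1 is well defined.** Since $0\le J_t\le1/c$, we have $|r_{t,k}|\le c^{-2}$ and $|\rho_t^{k\sigma}|\le2c^{-2}$. Thus the labels lie in $[-3c^{-3},3c^{-3}]$, and $|\gamma_t^{k\sigma}-\hat z_{t,k}|\le4c^{-3}$. The quantity $x_t^{k\sigma}=\lambda(\gamma_t^{k\sigma}-\hat z_{t,k})\rho_t^{k\sigma}$ therefore satisfies
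$$
|x_t^{k\sigma}|\le\tfrac12,\qquad (x_t^{k\sigma})^2\le\tfrac{\lambda c}2(\gamma_t^{k\sigma}-\hat z_{t,k})^2.
\tag{A.1}
$$
In particular, the weights stay positive.

The right side of (3.3) is Lipschitz in $\hat z_{t,k'}$ with constant $|K^{k'+}-K^{k'-}|/(K^{k+}+K^{k-})$. The product of the constants for $k=1,2$ is less than one. Substituting one equation into the other gives a contraction, so the solution exists, is unique, and is a measurable function of the data available before $A_t$ is drawn.

Now fix a group and a treatment level. In this section, $t$ runs over the group's $N$ steps, and $\mathcal F_t$ also includes the records of earlier group members. Put $d_{t,k}=z_{t,k}-\hat z_{t,k}$.

**Lemma A.1.** Suppose model $k$ is correct, and let $B=\sum_td_{t,k}r_{t,k'}$. Then $\sum_t(\phi_t-\mu_t)+B$ is a sum of martingale differences bounded by $C$, and
$$
\mathbb E|B|+\frac c2\sum_t\mathbb Ed_{t,k}^2\le\frac c2\,\mathrm{Reg}_k(N)+\frac{\log4}\lambda.
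\tag{A.2}
$$

*Proof.* Assumptions 1 and 2 give $\mathbb E(J_t\mid\mathcal F_t)=e_t$ and $\mathbb E(J_tY_t\mid\mathcal F_t)=e_t\mu_t$. Hence, for $l=1,2$,
$$
\mathbb E(r_{t,l}\mid\mathcal F_t)=e_td_{t,l},\qquad \mathbb E(\phi_t-\mu_t\mid\mathcal F_t)=-e_td_{t,1}d_{t,2}.
\tag{A.3}
$$
This proves the martingale claim.

At step $t$, the sum of the four weights changes by $\lambda(F_1r_{t,1}+F_2r_{t,2})$, where
$$
F_l=\sum_\sigma K^{l\sigma}(\gamma_t^{l\sigma}-\hat z_{t,l})+\sum_\sigma\sigma K^{l'\sigma}(\gamma_t^{l'\sigma}-\hat z_{t,l'}).
$$
Equation (3.3) says that $\hat z_{t,l}=\Pi_l(\hat z_{t,l}+F_l/\sum_\sigma K^{l\sigma})$. Since $z_{t,l}$ belongs to the interval onto which $\Pi_l$ projects, $F_ld_{t,l}\le0$. By (A.3), the total weight is a supermartingale starting at 4. Its final value $\bar K$ therefore satisfies $\mathbb E\log\bar K\le\log4$.

For each sign $\sigma$, define
$$
\begin{aligned}
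Q_t^\sigma(x)&=(x-\hat z_{t,k})\rho_t^{k\sigma}-\tfrac c2(x-\hat z_{t,k})^2\\
&=\tfrac c2\big\{(y_t^{k\sigma}-\hat z_{t,k})^2-(y_t^{k\sigma}-x)^2\big\}.
\end{aligned}
$$
We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With (A.1), the first expression gives
$$
\lambda\sum_tQ_t^\sigma(\gamma_t^{k\sigma})\le\sum_t\log(1+x_t^{k\sigma})\le\log\bar K.
$$
The bound (3.2) holds along every path, and the path $(z_{t,k})_t$ is given by a member of learner $k$'s class. The second expression therefore gives
$$
\sum_tQ_t^\sigma(z_{t,k})\le\sum_tQ_t^\sigma(\gamma_t^{k\sigma})+\tfrac c2\mathrm{Reg}_k(N).
$$
Combining these inequalities, we obtain for both signs
$$
\sigma B+\sum_t\big(d_{t,k}r_{t,k}-\tfrac c2d_{t,k}^2\big)\le\lambda^{-1}\log\bar K+\tfrac c2\mathrm{Reg}_k(N).
$$
Maximize over $\sigma$ and take expectations. By (A.3), $\mathbb E(d_{t,k}r_{t,k})\ge c\,\mathbb Ed_{t,k}^2$, and (A.2) follows. ∎

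**Proof of Theorem 2.** Let $\tilde\mu_i(a)$ be participant $i$'s time average of $\mu_t(a)$. Let $M_{aj}$ and $B_{aj}$ be the martingale and the remainder of Lemma A.1 in group $j$. Then
$$
\sqrt m(\hat\theta_{aj}-\theta_a)=\xi_{aj}+\eta_{aj},
$$
where
$$
\xi_{aj}=\frac1{\sqrt m}\sum_{i\in\text{group }j}\{\tilde\mu_i(a)-\theta_a\}+\frac{\sqrt m}NM_{aj},\qquad \eta_{aj}=-\frac{\sqrt m}NB_{aj}.
$$
The vectors $(\xi_{0j},\xi_{1j})$ are independent and identically distributed with mean zero. The Azuma–Hoeffding inequality, applied to each of the two terms, gives $\mathbb E\xi_{aj}^4\le C$. By (A.2), $\mathbb E|\eta_{aj}|\le C\sqrt m\,b_k(N)$.

Averaging over groups gives $\mathbb E|\hat\theta_a-\theta_a|\le C\{n^{-1/2}+b_k(N)\}$. Truncation does not increase this error, and $g$ is Lipschitz on $[c/2,2]$. ∎

**Proof of Theorem 3.** The rate condition gives $\sum_j|\eta_{aj}|=o_p(\sqrt q)$, and hence also $\sum_j\eta_{aj}^2=o_p(q)$. Put $\xi_j=g'(\theta_1)\xi_{1j}-g'(\theta_0)\xi_{0j}$. Taylor expansion and the fourth-moment bound yield
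$$
\sqrt n(\hat\beta-\beta^\star)=q^{-1/2}\sum_j\xi_j+o_p(1),\qquad n\hat V=\operatorname{Var}(\xi_1)+o_p(1).
$$
Nondegeneracy keeps $\operatorname{Var}(\xi_1)$ away from zero. Lyapunov's theorem proves the first claim.

Let $\phi_t^\star$ be (3.1) evaluated at $z_t$. By (A.3), $\phi_t-\phi_t^\star+d_{t,k}r_{t,k'}$ is a martingale difference. It is bounded in absolute value by $C(|d_{t,1}|+|d_{t,2}|)$. If both models are correct, (A.2) bounds the variance of its average over all $nT$ points by $C\{b_1(N)+b_2(N)\}/(nT)=o(1/n)$. The average of $d_{t,k}r_{t,k'}$ is $o_p(n^{-1/2})$, as shown above. The second claim follows. ∎

### B. Proof of Theorem 1

Condition on $\bar A_T$. Under constant randomization, $(A_{t+1},\dots,A_T)$ is independent of $\mathcal F_{t+1}$. This conditioning therefore leaves the law of $(R_t,R_tY_t)$ given $(\mathcal F_t,A_t)$ unchanged.

Let $t_1<\dots<t_N$ be the decision points with treatment $a$, and index all variables by $j=1,\dots,N$. Whichever of $e_j$ and $\mu_j$ is smooth has increments bounded by
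$$
\kappa_j=L\{(t_{j+1}-t_j)/T\}^s,\qquad\text{and}\qquad \sum_j\kappa_j\le LT^{1-s}.
$$
In each of the four cases below we show that
$$
\Big|\mathbb E\Big(\sum_j\mu_j-S_a\Big)\Big|\le C\Big(1+\sum_j\kappa_j\Big).
\tag{B.1}
$$
This suffices, because $\sum_j\mu_j$ has unconditional mean $Tp(a)\theta_a$, and $S_a/\{Tp(a)\}$ lies in $[0,1/c]$.

*NOCB on $\mathcal P_\mu$.* Define $G_1=1$ and $G_{j+1}=1+(1-R_j)G_j$. Then $S_a=\sum_jR_jG_jY_j$ and $\mathbb EG_j\le1/c$. Since $G_j$ is determined before step $j$,
$$
\mathbb E\Big(\sum_j\mu_j-S_a\Big)=\mathbb E\sum_j(1-R_jG_j)\mu_j=\mathbb E\sum_j(G_{j+1}-G_j)\mu_j.
\tag{B.2}
$$
Summation by parts gives (B.1).

*NOCB on $\mathcal P_e\cap\mathcal N_1$.* Condition also on the whole path of $\mu$. By $\mathcal N_1$, $R_j$ still has conditional mean $e_j$ given the past. For $x\in[c,1]$, define
$$
h_j(x)=\sum_{l=0}^{N-j}x(1-x)^l\mu_{j+l},\qquad \Psi_j(x)=(G_j-1/x)h_j(x),
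$$
with $h_{N+1}=0$. Then $h_j(x)=x\mu_j+(1-x)h_{j+1}(x)$. Also, $G_{j+1}-1/e_j$ has conditional mean $(1-e_j)(G_j-1/e_j)$. Consequently,
$$
\mathbb E\{\Psi_j(e_j)-\Psi_{j+1}(e_j)\}=\mathbb E\{(e_jG_j-1)\mu_j\}=\mathbb E\{(R_jG_j-1)\mu_j\}.
$$
The negative of (B.2) thus equals
$$
\mathbb E\Psi_1(e_1)+\sum_{j<N}\mathbb E\{\Psi_{j+1}(e_{j+1})-\Psi_{j+1}(e_j)\}.
$$
Since $|h_j|\le1$ and $|h_j'|\le2/c$, the function $\Psi_j$ is Lipschitz with constant $CG_j$. This gives (B.1).

*LOCF on $\mathcal P_e$.* Let $Z_0=0$ and $Z_j=Z_{j-1}+R_j(Y_j-Z_{j-1})$, so that $S_a=\sum_{j=1}^NZ_j$. Since $\mathbb E\{(Z_j-Z_{j-1})/e_j\}=\mathbb E(\mu_j-Z_{j-1})$,
$$
\mathbb E\Big(\sum_j\mu_j-S_a\Big)=\mathbb E\sum_j\frac{Z_j-Z_{j-1}}{e_j}-\mathbb EZ_N.
$$
Sum by parts, using $0\le Z_j\le1$ and $|1/e_{j+1}-1/e_j|\le\kappa_j/c^2$.

*LOCF on $\mathcal P_\mu\cap\mathcal N_2$.* Define $G_N^+=1$ and $G_{j-1}^+=1+(1-R_j)G_j^+$. Then $S_a=\sum_jR_jG_j^+Y_j$, and $\mathbb EG_j^+\le\sum_{l\ge0}(1-c)^l=1/c$. The weight $G_j^+$ depends only on later missingness indicators, so $\mathcal N_2$ allows $Y_j$ to be replaced by $\mu_j$ in the expectation. Finally, $1-R_jG_j^+=G_{j-1}^+-G_j^+$, and summation by parts gives (B.1). ∎

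### C. Proof of Theorem 4

We construct a law $P$ with binary outcomes and no covariates. Draw a latent $U$ uniformly from $\{1,\dots,M\}$, and let $\mathcal F_t=\sigma(U,H_t)$. Set $e_t(0)=\mu_t(0)=1/2$. Write
$$
x_t=f_U(t),\qquad \tilde x_t=\mathbb E_P(x_t\mid H_t),\qquad \mathcal V=\sum_t\mathbb E_P(x_t-\tilde x_t)^2.
$$
The law of $(U,H_t)$ involves only earlier steps, so $\tilde x_t$ can be used to define step $t$.

Once $P$ is defined, let $\tilde P$ be the law with $\mathcal F_t=\sigma(H_t)$ and nuisance functions
$$
\tilde e_t(a)=P(R_t=1\mid H_t,A_t=a),\qquad \tilde\mu_t(a)=\mathbb E_P(Y_t\mid H_t,A_t=a,R_t=1).
$$
The two laws have the same observed transition probabilities, and hence the same observed-data distribution. They also have the same $\theta_0$.

*Case 1: the $f_i$ belong to $\mathcal M$.* Set
$$
\mu_t(1)=x_t,\qquad e_t(1)=\tfrac12+x_t-\tilde x_t\in[\tfrac14,\tfrac34].
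$$
The path of $\mu$ is determined by $U$, so $P\in\mathcal P_\mu\cap\mathcal N_1$. We have $\tilde e_t(1)=1/2$ and
$$
\tilde\mu_t(1)=2\,\mathbb E_P\{e_t(1)x_t\mid H_t\}=\tilde x_t+2\operatorname{Var}_P(x_t\mid H_t).
$$
This is a weighted average of values of $x_t$, so it lies in $[3/8,5/8]$. Under $\tilde P$, each $R_t$ is a fresh toss of a fair coin. Thus $\tilde P\in\mathcal P_e\cap\mathcal N_2$, and $\theta_1(\tilde P)-\theta_1(P)=2\mathcal V/T$.

*Case 2: the $f_i$ belong to $\mathcal E$.* Set
$$
e_t(1)=x_t,\qquad \mu_t(1)=\frac{\tilde x_t}{2x_t}\in[\tfrac3{10},\tfrac56].
$$
Then $P\in\mathcal P_e\cap\mathcal N_2$. Also $\tilde e_t(1)=\tilde x_t$ and $\tilde\mu_t(1)=1/2$, so $\tilde P\in\mathcal P_\mu\cap\mathcal N_1$. Moreover,
$$
\mathbb E_P\mu_t(1)-\frac12=\mathbb E_P\frac{(x_t-\tilde x_t)^2}{2x_t\tilde x_t}\ge\mathbb E_P(x_t-\tilde x_t)^2.
$$

Since $g'\ge1$ on $(0,1]$, the two effects differ by at least $\mathcal V/T$ in either case. It remains to bound $\mathcal V$ from below, for which we adapt the information argument of Yang and Barron (1999).

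Given $(U,H_t,A_t=1)$, the pair $(R_t,R_tY_t)$ has three possible values. In both cases, each has probability at least $1/16$. For fixed $H_t$, each probability is a 2-Lipschitz function of $x_t$. Bounding Kullback–Leibler divergence by chi-squared divergence gives the mutual information bound
$$
I(U;R_t,R_tY_t\mid H_t,A_t)\le3\cdot16\cdot4\;\mathbb E_P(x_t-\tilde x_t)^2.
$$
Given the history, $A_t$ carries no information about $U$. By the chain rule, one participant's record has mutual information at most $192\mathcal V$ with $U$.

Estimate $U$ by the index of the function nearest to $(\tilde x_t)_t$ in Euclidean distance. An error requires $\sum_t(x_t-\tilde x_t)^2\ge T\epsilon^2/4$. Markov's and Fano's inequalities give
$$
\frac{4\mathcal V}{T\epsilon^2}\ge\Pr(\text{error})\ge1-\frac{192\mathcal V+\log2}{\log M}\ge\frac12-\frac{192\mathcal V}{\log M}.
$$
Hence $\mathcal V\ge\min(T\epsilon^2,\log M)/392$. ∎

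### D. Proof of Theorem 5

**Upper bounds.** Theorem 1 covers the first two rows. For $s>1$, the trends are Lipschitz, so it applies with exponent 1.

For the last two rows, use Theorem 2 with $m=1$. Hölder balls satisfy $\mathcal H(u)\le Cu^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So do the classes of reciprocals, since $x\mapsto1/x$ is Lipschitz on $[c,1]$.

* For $s>1/2$, take $\epsilon=T^{-s/(2s+1)}$ in (4.1). The regret is at most $CT^{1/(2s+1)}$.
* For $s\le1/2$, apply (4.1) with $\epsilon=1$ to a minimal $T^{-s}$-net, whose entropy is at most $C\max(u,T^{-s})^{-1/s}$. Passing from the net to the class adds $CT^{1-s}$. The regret is at most $CT^{1-s}$ for $s<1/2$, and $C\sqrt T\log T$ for $s=1/2$.
* For constants, $\mathcal H(u)\le\log(C/u)$. Taking $\epsilon=T^{-1/2}$ gives regret at most $C\log T$.

**Lower bounds.** If two laws have the same observed-data distribution, every estimator has risk at least half the difference of their effects under one of them. In the first two constructions below, outcomes are binary, $e_t(0)=\mu_t(0)=1/2$, and the latent variables belong to $\mathcal F_1$. Both constructions lie in $\mathcal N_1\cap\mathcal N_2$.

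*The term $n^{-1/2}$.* Let $e_t(1)=1/2$ and $\mu_t(1)=U\in\{3/8,5/8\}$. Let $\Pr(U=5/8)$ be either $1/2$ or $1/2+n^{-1/2}/4$. Both laws belong to every model in the theorem. Even if all $n$ values of $U$ are revealed, the Kullback–Leibler divergence between the samples is at most $1/4$. Le Cam's two-point bound gives a risk of at least $n^{-1/2}/C$.

*The term $T^{-s}$ for $s\le1$.* Let $U_1,\dots,U_T$ be independent uniform signs, and put $\delta=T^{-s}/8$. Set $\mu_t(1)=1/2+\delta U_t$ and $e_t(1)=1/2+U_t/8$. The path of $\mu$ satisfies the Hölder condition on the grid and so extends to a function in the Hölder ball. This law is therefore in $\mathcal P_\mu$, with $\theta_1=1/2$.

Its observed-data distribution is the same as that for the constants $e_t(1)=1/2$ and $\mu_t(1)=1/2+\delta/4$. Exchanging the two amplitudes gives the same conclusion in $\mathcal P_e$.

*The last two rows.* Let $d=\lceil T^{1/(2s+1)}\rceil$. Place disjoint smooth bumps of height $\eta d^{-s}$ in $d$ equal subintervals of $[0,1]$, and add subsets of these bumps to $1/2$. For a small constant $\eta$, all resulting functions belong to the Hölder ball and take values in $[3/8,5/8]$.

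The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{d/8}$ subsets, any two of which differ in at least $d/8$ bumps. Since $T/d\to\infty$, their mean squared separation on the grid is at least $d^{-2s}/C$ for large $T$. Theorem 4 gives the order $T^{-2s/(2s+1)}$.

For personal intercepts, take $M=\lceil T^{1/4}\rceil$ equally spaced constants in $[3/8,5/8]$. Then $\epsilon^2$ is of order $T^{-1/2}$, and Theorem 4 gives the order $(\log T)/T$.

**Restriction to observed histories.** We use a device of Robins and Ritov (1997). Each law $P$ above has at most a finite-valued baseline latent variable $U$. Add an observed baseline covariate $X_1$, uniform on $\{1,\dots,D\}$. For a fixed map $u$, set $U=u(X_1)$ and keep the conditional law of the remaining variables given $U$. The resulting law $P_u$ belongs to the same models as $P$, with $\mathcal F_t=\sigma(H_t)$.

Now draw the $D$ values of $u$ independently from the law of $U$. Except on an event of probability at most $n^2/D$, the participants have distinct values of $X_1$. Their latent values are then independent, exactly as under $P$ with an irrelevant covariate. Also, $\beta^\star(P_u)\to\beta^\star(P)$ in probability as $D\to\infty$, by the law of large numbers. Estimators may be taken to be bounded, so letting $D\to\infty$ preserves each lower bound. The upper bounds hold for every submodel. ∎
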